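\documentclass[11pt]{article}

\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}

\begin{document}

\title{A Cauchy--Schwarz Approach to the Discrete Hanging Chain Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Gabrys and Sremac: a chain whose links have symmetric masses and lengths has exactly one shape of least energy, and this shape is symmetric and is determined by the root of one equation. The proof applies the Cauchy--Schwarz inequality to each link and the intermediate value theorem to the span. It needs no derivatives and no results from optimization theory. The same inequality also gives a short proof that their convex relaxation is exact for arbitrary links.
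\end{abstract}

\section{Introduction}
\label{sec:intro}

A uniform cable held at its two ends hangs in a \emph{catenary}, as Huygens, Leibniz and Johann Bernoulli found in 1691. In the discrete hanging chain problem the cable is replaced by $n$ rigid links, and one asks for the polygon of least potential energy. This is a standard example for Lagrange multipliers, see Section~10.4 of \cite{Luen} and \cite{Ves}. Reductions to a system of equations and to a single equation appear in \cite{Wang} and \cite{AY}, respectively, and convex and non-convex models are compared numerically in \cite{GV}.

In \cite{GS}, Gabrys and Sremac let the masses and lengths vary from link to link. Their main result, Theorem~7, gives the shape of a symmetric chain explicitly in terms of one parameter. Their proof, the only one known to us for this statement, has three stages. A perturbation argument and a strict convexity argument show that a convex relaxation is exact and has a unique solution. The Karush--Kuhn--Tucker (KKT) conditions are then solved, and their sufficiency is invoked. Finally, the remaining parameter is found by the intermediate value theorem.

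We replace the first two stages by one inequality, which gives optimality, uniqueness and exactness together. The formula for the solution, the symmetry of its coefficients and the use of the intermediate value theorem are taken from \cite{GS}, and everything we need is proved below. The principle behind the inequality is also known: it is weak Lagrangian duality, see Chapter~5 of \cite{BV}. In particular, Saoud and Daher \cite[Theorem~4.3]{SD} use the Cauchy--Schwarz inequality and its equality case in this way for a control problem that models a continuous chain with a free end. Our contribution is the resulting simplification of the proofs in \cite{GS}.\footnote{Our account of \cite{AY,Luen,Wang} follows \cite{GS}. We did not have the text of \cite{Ves} for comparison.}

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:conv} proves the inequality, in Lemma~\ref{lem:key}, and uses it to recover the exactness theorem of \cite{GS} for arbitrary links. Section~\ref{sec:symmetric} derives the main result, Theorem~\ref{thm:main}, from Lemma~\ref{lem:key} alone.

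\section{Formulation of the Problem}
\label{sec:form}

We work with the model of \cite{GS}.

\begin{problem}
Rigid links with masses $m_1,\dotsc,m_n$ and lengths $\ell_1,\dotsc,\ell_n$, where $n\ge2$, are joined in this order. Each link has its center of mass at its midpoint. The two ends of the chain are fixed at the same height and at distance $d$ from each other. Find the shape of least potential energy.
\end{problem}

Traverse the chain from left to right, and let link $i$ be the vector $(x_i,y_i)$, where $|y_i|\le\ell_i$ and $x_i=\sqrt{\ell_i^2-y_i^2}$. Relative to the ends of the chain, its midpoint has height $y_1+\dots+y_{i-1}+\frac12y_i$. Multiplying by $m_i$ and summing shows that the potential energy is a positive multiple of $\sum_i c_iy_i$, where
\[
c_i:=\frac12m_i+\sum_{j>i}m_j .
\]
The problem is therefore
\begin{equation}
\min_{y\in\Rn}\left\{\sum_{i=1}^n c_iy_i \ :\ \sum_{i=1}^n y_i=0,\ \ \sum_{i=1}^n\sqrt{\ell_i^2-y_i^2}=d\right\}.
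\label{eq:main}
\end{equation}
Here and below, the bounds $|y_i|\le\ell_i$ are understood. The following hypothesis is in force throughout.

\begin{assumption}
\label{assump:main}
All masses and lengths are positive, and $\max_i\ell_i<d<\sum_i\ell_i$.
\end{assumption}

Note that the $c_i$ are distinct, since $c_i-c_{i+1}=\frac12(m_i+m_{i+1})>0$.

\section{Optimality in the Convex Formulation}
\label{sec:conv}

The relaxation studied in \cite{GS} lets the span exceed $d$:
\begin{equation}
\min_{y\in\Rn}\left\{\sum_{i=1}^n c_iy_i \ :\ \sum_{i=1}^n y_i=0,\ \ \sum_{i=1}^n\sqrt{\ell_i^2-y_i^2}\ge d\right\}.
\label{eq:conv}
\end{equation}
Given $\lambda\in\R$ and $\mu>0$, we build a chain by pointing link $i$ in the direction $(\mu,\lambda-c_i)$. That is,
\begin{equation}
(x_i,y_i):=\frac{\ell_i}{\sqrt{(c_i-\lambda)^2+\mu^2}}\,(\mu,\ \lambda-c_i),\qquad i\in\{1,\dotsc,n\}.
\label{eq:links}
\end{equation}
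If such a chain ends at the correct point, then it solves both problems.

\begin{lemma}
\label{lem:key}
Suppose that the vectors \eqref{eq:links} satisfy $\sum_i x_i=d$ and $\sum_i y_i=0$. Then $y$ is the unique optimal solution of \eqref{eq:main} and of \eqref{eq:conv}.
\end{lemma}

\begin{proof}
Since $x_i>0$ and $x_i^2+y_i^2=\ell_i^2$, the vector $y$ is feasible for both problems. Let $\hat y\ne y$ be feasible for either one, and put $\hat x_i=\sqrt{\ell_i^2-\hat y_i^2}$. By the Cauchy--Schwarz inequality, among vectors of length $\ell_i$ the inner product with $(\mu,\lambda-c_i)$ is largest at $(x_i,y_i)$, and only there. Hence
\begin{equation}
(c_i-\lambda)(\hat y_i-y_i)\ \ge\ \mu(\hat x_i-x_i),
\label{eq:cs}
\end{equation}
with strict inequality whenever $\hat y_i\ne y_i$. Now sum over $i$. The terms in $\lambda$ cancel because $\sum_i\hat y_i=\sum_i y_i=0$, and we are left with
\[
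\sum_{i=1}^n c_i\hat y_i-\sum_{i=1}^n c_iy_i\ >\ \mu\left(\sum_{i=1}^n\hat x_i-d\right)\ \ge\ 0. \qedhere
\]
\end{proof}

Before turning to symmetric chains, we use the lemma to recover Theorem~3 of \cite{GS}. This result is not needed in Section~\ref{sec:symmetric}. The function minimized in the proof is the negative of the Lagrangian dual function. It is a weighted sum of distances, as in the Fermat--Weber problem, plus a linear term.

\begin{theorem}
\label{thm:conv}
Problem \eqref{eq:conv} is convex. Problems \eqref{eq:main} and \eqref{eq:conv} have the same unique optimal solution, and it is given by \eqref{eq:links} for some $\lambda\in\R$ and $\mu>0$.
\end{theorem}

\begin{proof}
Convexity holds because $t\mapsto\sqrt{\ell_i^2-t^2}$ is concave on $[-\ell_i,\ell_i]$. For $(\lambda,\mu)\in\R^2$ let
\[
F(\lambda,\mu):=\sum_{i=1}^n\ell_i\sqrt{(c_i-\lambda)^2+\mu^2}-d\mu .
\]
The triangle inequality gives $F(\lambda,\mu)\ge\left(\sum_i\ell_i-d\right)\sqrt{\lambda^2+\mu^2}-\sum_i\ell_ic_i$. Since $d<\sum_i\ell_i$, the continuous function $F$ attains its minimum. If $\mu\le0$, then $F(\lambda,\mu)\ge F(\lambda,0)$. Moreover, $F(\lambda,0)$ is never the minimum, since the right derivative of $F(\lambda,\cdot)$ at $0$ is
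\[
\sum_{i\,:\,c_i=\lambda}\ell_i-d\ \le\ \max_i\ell_i-d\ <\ 0 .
\]
So a minimizer has $\mu>0$. There $F$ is differentiable and, in the notation of \eqref{eq:links},
\[
0=\frac{\partial F}{\partial\mu}=\sum_{i=1}^n x_i-d,\qquad 0=\frac{\partial F}{\partial\lambda}=\sum_{i=1}^n y_i .
\]
Lemma~\ref{lem:key} completes the proof.
\end{proof}

\section{Solution of the Symmetric Case}
\label{sec:symmetric}

We now suppose that the chain is the same when read from either end.

\begin{assumption}
\label{assump:symm}
In addition to Assumption~\ref{assump:main}, $m_{n+1-i}=m_i$ and $\ell_{n+1-i}=\ell_i$ for every $i$.
\end{assumption}

\begin{definition}
We call $y\in\Rn$ symmetric if $y_{n+1-i}=-y_i$ for every $i$. For odd $n$ this includes the condition $y_{(n+1)/2}=0$.
\end{definition}

The following is the main result of \cite{GS}.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{assump:symm} hold and put $\bar c=\frac12\sum_i m_i$. There is exactly one $\mu>0$ for which the vector $y$ with entries
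\[
y_i=-\frac{\ell_i(c_i-\bar c)}{\sqrt{(c_i-\bar c)^2+\mu^2}},\qquad i\in\{1,\dotsc,n\},
\]
is optimal for \eqref{eq:conv}. This vector is symmetric, and it is the unique optimal solution of both \eqref{eq:main} and \eqref{eq:conv}. The number $\mu$ is the only positive root of the equation
\begin{equation}
\sum_{i=1}^n\frac{\ell_i\,\mu}{\sqrt{(c_i-\bar c)^2+\mu^2}}=d .
\label{eq:span}
\end{equation}
\end{theorem}

\begin{proof}
The vector $y$ is that of \eqref{eq:links} with $\lambda=\bar c$. We have
\[
c_i-\bar c=\frac12\Bigl(\,\sum_{j>i}m_j-\sum_{j<i}m_j\Bigr),
\]
and replacing $i$ by $n+1-i$ exchanges the values of the two sums and leaves $\ell_i$ unchanged. So for every $\mu>0$ the vector $y$ is symmetric, and hence $\sum_i y_i=0$.

The other condition of Lemma~\ref{lem:key}, $\sum_i x_i=d$, is equation \eqref{eq:span}. Its left side is continuous for $\mu>0$ and tends to $\sum_i\ell_i>d$ as $\mu\to\infty$. As $\mu\searrow0$, each term with $c_i\ne\bar c$ tends to $0$. At most one term remains, so the limit is at most $\max_i\ell_i<d$. By the intermediate value theorem, \eqref{eq:span} has a positive root. By Lemma~\ref{lem:key}, any such root makes $y$ the unique optimal solution of both problems.

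Finally, $c_1-\bar c>0$, so $y_1$ is strictly increasing in $\mu$. Thus only one value of $\mu$ gives the optimal solution.
\end{proof}

The argument yields two further facts. First, the model of Section~\ref{sec:form} takes for granted that no link points backwards. Inequality \eqref{eq:cs} holds for every vector $(\hat x_i,\hat y_i)$ of length at most $\ell_i$, whatever the sign of $\hat x_i$, and is strict unless this vector equals $(x_i,y_i)$. So the shapes in Theorems~\ref{thm:conv} and~\ref{thm:main} remain the unique minimizers when links may fold back or shorten.

Second, in Theorem~\ref{thm:main} the bound $d>\max_i\ell_i$ is used only for the limit as $\mu\searrow0$. That limit is $0$ for even $n$ and $\ell_{(n+1)/2}$ for odd $n$, so the theorem holds whenever $d$ lies strictly between this number and $\sum_i\ell_i$. Since the left side of \eqref{eq:span} is strictly increasing, these are exactly the spans for which a positive root exists, and the root can be computed by bisection.

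\begin{thebibliography}{9}

\bibitem{AY}
D.~Agmon and H.~Yizhaq.
A new solution of the discrete catenary problem.
\emph{European Journal of Physics}, 41(2):025002, 2020.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}.
Cambridge University Press, 2004.

\bibitem{GS}
R.~Gabrys and S.~Sremac.
A convex optimization approach to the discrete hanging chain problem.
arXiv:2510.20917, 2025.

\bibitem{GV}
I.~A. Griva and R.~J. Vanderbei.
Case studies in optimization: Catenary problem.
\emph{Optimization and Engineering}, 6(4):463--482, 2005.

\bibitem{Luen}
D.~G. Luenberger.
\emph{Linear and Nonlinear Programming}.
Addison-Wesley, second edition, 1984.

\bibitem{SD}
H.~Saoud and W.~Daher.
How sharply should a runner turn? Optimal control, a speed limit, and a hanging chain.
arXiv:2612.14869, 2026.

\bibitem{Ves}
K.~Veseli\'c.
Finite catenary and the method of Lagrange.
\emph{SIAM Review}, 37(2):224--229, 1995.

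\bibitem{Wang}
C.~Y. Wang.
The heavy chain with finite number of links.
\emph{Journal of Structural Mechanics}, 21(4):455--469, 1993.

\end{thebibliography}

\end{document}
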